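\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\da}{^{\downarrow}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
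\DeclareMathOperator*{\mean}{mean}

\title{Majorization bounds for eigenvalues and Ritz values\\ of normal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The worst-case displacement of the eigenvalues of a normal matrix under an arbitrary
perturbation is determined up to absolute constants. The result covers every matrix size,
every list of upper bounds for the singular values of the perturbation, and every Ky Fan norm
of the displacement. A single matching of the eigenvalues satisfies all the resulting
submajorization inequalities. The upper bound extends to residuals $AT-TM$, with $T$ of full
column rank, independently of the size of the normal matrix $A$. We deduce mixed type,
a priori and a posteriori bounds for Ritz values of normal matrices. The mixed type bound for
an invariant subspace has optimal order when the principal angles lie in $(0,\pi/4]$.
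A weaker bound is proved for two arbitrary subspaces of equal dimension with acute principal
angles.
\end{abstract}

\section{Introduction}

Let $A$ be a $d\times d$ complex matrix and let $X,Y$ be $d\times k$ isometries with ranges
$\cX,\cY$. The Ritz values of $A$ on these subspaces are the eigenvalues of $\rho(X)=X^*AX$
and $\rho(Y)=Y^*AY$. For self-adjoint $A$, their differences obey submajorization bounds in
terms of principal angles (\emph{a priori} bounds), residuals (\emph{a posteriori} bounds), or
both (\emph{mixed type} bounds); see \cite{KA,ZK,MSZ}. Massey, Stojanoff and Z\'arate
\cite{MSZ} proved the mixed type bounds conjectured by Knyazev and Zhu \cite{ZK} by means of
the inequality
\begin{equation}\label{eq:MSZ}
|\la(A)-\la(M)|\prec_w s(T^{-1})\,s(AT-TM),
\end{equation}
where $A,M$ are self-adjoint of the same size, their eigenvalues are in non-increasing order,
$T$ is invertible, and $s(\cdot)$ lists singular values. For $T=I$ this is the classical
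theorem of Lidskii and Mirsky.

We ask what replaces \eqref{eq:MSZ} when $A$ is only normal. Every square matrix is a
compression of a normal one. Hence an inequality that applies to Ritz values has to allow an
\emph{arbitrary} $M$, and the theory for two normal matrices \cite{HW,BDM,Tang} is not
available. The standard estimates in this situation are those of Sun \cite{Sun}. They involve
one norm of the perturbation, multiplied by a power of the dimension.

In this work we answer the question up to absolute constants. For $s\in\R^k_{\ge0}$ and
$1\le m\le k$ put
\[
\Phi_m(s)=\max\sum_{0\le h\le \log_2(k/m)}\Big(\sum_{j\in J_h}s_j^2\Big)^{1/2},
\]
where the maximum runs over disjoint sets $J_h\subset\{1,\dots,k\}$ with $|J_h|\le 2^{-h}k$.
Let $A$ be normal, let $M$ be any $k\times k$ matrix, and let $T$ be a $d\times k$ matrix of
rank $k$. We match the eigenvalues of $M$ one-to-one with eigenvalues of $A$ so that, for all
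$m$ at once, the $m$-th largest error is at most
\[
C\,\Phi_m\big(s(T^\dagger)\,s(AT-TM)\big).
\]
Conversely, for every $k$, every non-increasing $s$ and every $m$, we construct a normal $A$
and a nilpotent $M$ with $s(A-M)\le s$ whose $m$ largest errors have mean at least
$c\,\Phi_m(s)$. Here $C,c>0$ are absolute constants, which we do not compute. In particular,
the largest error is bounded by a constant times the trace norm of $A-M$, in every dimension.
For the Frobenius norm the exact order of the factor is $\sqrt{1+\log k}$.

Section~\ref{sec:pre} fixes the notation and records the elementary properties of $\Phi$.
Section~\ref{sec:main} contains the main results: the eigenvalue bound and its optimality in
Section~\ref{sec:eig}, the mixed type bounds in Section~\ref{sec:mixed}, and the a priori and
a posteriori bounds in Section~\ref{sec:appl}. The longer proofs use complex analysis and
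probability, and are collected in an Appendix (Section~\ref{sec:app}).

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notation and terminology.}
We write $\cM_{d,k}$ for the complex $d\times k$ matrices, $\cM_k=\cM_{k,k}$, and
$\I_k=\{1,\dots,k\}$. The spectral norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the Schatten or
$\ell^p$ norm. The Moore--Penrose inverse of $T$ is $T^\dagger$, and $P_\cX$ is the orthogonal
projection onto $\cX$. The non-increasing rearrangement of a vector $x$ is $x\da$, and its
restriction to a set $J$ is $x_J$. Singular values are listed in non-increasing order and
continued by zeros when needed. Products, quotients and inequalities of vectors are entrywise.
The letters $C,c$ denote positive absolute constants that may change from line to line.
We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

The eigenvalues $\la_i(M)$ are listed with algebraic multiplicity, in any fixed order. For
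$M\in\cM_k$ and $A\in\cM_d$ with $k\le d$, a \emph{matching} is an injective map
$\pi:\I_k\to\I_d$. Its error vector is
\[
\err_\pi(M,A)=\big(\,|\la_i(M)-\la_{\pi(i)}(A)|\,\big)_{i\in\I_k}\da .
\]

For $x,y\in\R^k$, the submajorization $x\prec_w y$ means that
$\sum_{i\le m}x_i\da\le\sum_{i\le m}y_i\da$ for all $m\in\I_k$. We use the following facts
from \cite{Bh} without further comment:
\[
s(B+B')\prec_w s(B)+s(B'),\qquad s(BB')\prec_w s(B)\,s(B'),
\]
and $x\prec_w y$ implies $xz\prec_w yz$ when $x,y,z\in(\R^k_{\ge0})\da$.

\begin{definition}
Let $s\in\R^k_{\ge0}$, $m\in\I_k$ and $H=\lfloor\log_2(k/m)\rfloor$. Set
\[
\Phi_m(s)=\max\Big\{\sum_{h=0}^H\|s_{J_h}\|_2:\ J_0,\dots,J_H\subset\I_k
\text{ disjoint},\ |J_h|\le2^{-h}k\Big\}.
\]
Let $\Psi_m(s)$ be the same maximum without the restrictions on $|J_h|$. We write
$\Phi(s)=(\Phi_m(s))_{m\in\I_k}$ and $\Psi(s)=(\Psi_m(s))_{m\in\I_k}$. Both vectors are
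non-increasing.
\end{definition}

The norms $\Psi_m$ appear in Montgomery-Smith's work on Rademacher sums \cite{MS}.

\begin{lemma}\label{lem:gauge}
Let $s\in(\R^k_{\ge0})\da$, $m\in\I_k$ and $H=\lfloor\log_2(k/m)\rfloor$.
\begin{enumerate}
\item $\|s\|_2\le\Phi_m(s)\le\Psi_m(s)\le\|s\|_1$, and $s_1+\dots+s_{H+1}\le\Phi_m(s)$.
\item If $s\prec_w s'\in\R^k_{\ge0}$, then $\Phi(s)\le\Phi(s')$ and $\Psi(s)\le\Psi(s')$.
\item $m\,\Phi_m(s)\le\sum_{i\le m}\Phi_i(s)\le4m\,\Phi_m(s)$.
\item Let $a\ge1$, $L\le a(H+1)$, and let $J_1,\dots,J_L\subset\I_k$ be disjoint. Then
\[
\sum_{j\le L}s_j+\sum_{h\le L}\|s_{J_h}\|_2\le C_a\Psi_m(s),
\]
where $C_a$ depends only on $a$. If $|J_h|\le a2^{-h/a}k$ for all $h$, the same holds with
$\Phi_m$ in place of $\Psi_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the lower bounds in item 1, take $J_0=\I_k$, or take singletons. The upper bounds are
clear. Item 2 holds because $\Phi_m$ and $\Psi_m$ are symmetric gauge functions.
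Each set contributes at most $\|s\|_2$, so $\Phi_i(s)\le(2+\log_2(m/i))\Phi_m(s)$ for
$i\le m$. Summing gives item 3.

In item 4, the first sum is at most $\lceil a\rceil\Phi_m(s)$ by item 1. Put
$b=\lceil a(1+\log_2a)\rceil$. The sets with $h<b$ contribute at most $b\|s\|_2$. For each
fixed $0\le r<b$, the sets $J_{b(i+1)+r}$ with $i\ge0$ have $i\le H$. Under the size
hypothesis they also have at most $2^{-i}k$ elements. So each of these $b$ families is
admissible in the relevant maximum.
\end{proof}

\noindent\textbf{Principal angles.}
Let $X,Y\in\cM_{d,k}$ be isometries with ranges $\cX,\cY$. The vector
$\Theta=\Theta(\cX,\cY)\in[0,\pi/2]^k$ is non-increasing, and the cosines of its entries are
the singular values of $X^*Y$. Thus $s(P_{\cX^\perp}Y)=s(P_{\cY^\perp}X)=\sin\Theta$. If
$\Theta_1<\pi/2$, then $s((X^*Y)^{-1})=1/\cos\Theta$.

\section{Main results}\label{sec:main}

We first state the counterpart of \eqref{eq:MSZ} for normal matrices, together with its
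converse. We then apply it to Ritz values, with the following notation.

\begin{setting}\label{set:ritz}
The matrix $A\in\cM_d$ is normal. The isometries $X,Y\in\cM_{d,k}$ have ranges $\cX,\cY$, and
$\Theta=\Theta(\cX,\cY)$. We put
\[
\rho(X)=X^*AX,\qquad R_X=AX-X\rho(X)=P_{\cX^\perp}AX,\qquad L_X=P_{\cX^\perp}A^*X,
\]
and likewise for $Y$. If $\cX$ is $A$-invariant, then it reduces $A$. In that case $\rho(X)$
is normal and $R_X=L_X=0$.
\end{setting}

\subsection{A majorization bound of optimal order for eigenvalues}\label{sec:eig}

\begin{theorem}\label{thm:upper}
Let $A\in\cM_d$ be normal, let $M\in\cM_k$ be arbitrary, and let $T\in\cM_{d,k}$ have rank
$k$. Then there is a matching $\pi$ such that
\[
\err_\pi(M,A)\le C\,\Phi\big(s(T^\dagger)\,s(AT-TM)\big).
\]
\end{theorem}

\begin{proof}
This is proved in Section~\ref{sec:match}.
\end{proof}

The inequality is entrywise, so it also holds with $\prec_w$. None of the $k$ inequalities in
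that submajorization can be improved by more than a constant factor, for any list of singular
values.

\begin{theorem}\label{thm:lower}
Let $s\in(\R^k_{\ge0})\da$ and $m\in\I_k$. There are a normal $A\in\cM_k$ and a nilpotent
$M\in\cM_k$ such that $s(A-M)\le s$ and, for every matching $\pi$,
\[
\sum_{i\le m}\err_\pi(M,A)_i\ge c\sum_{i\le m}\Phi_i(s).
\]
\end{theorem}

\begin{proof}
The construction is given in Section~\ref{sec:extremal}.
\end{proof}

The two theorems and Lemma~\ref{lem:gauge} give, for all $k$, $s$ and $m$,
\begin{equation}\label{eq:exact}
\sup_{\substack{A,M\in\cM_k,\ A\text{ normal}\\ s(A-M)\le s}}\ \min_\pi\
\frac1m\sum_{i\le m}\err_\pi(M,A)_i\ \asymp\ \Phi_m(s).
\end{equation}
For any unitarily invariant norm of $A-M$, the order of the best constant is therefore found
by maximizing $\Phi_m$ over a unit ball of vectors. We do this for the Schatten norms.

\begin{corollary}\label{cor:schatten}
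Let $\kappa_p(k,m)$ be the least number such that, for all $A,M\in\cM_k$ with $A$ normal, the
mean of the $m$ largest errors of some matching is at most $\kappa_p(k,m)\|A-M\|_p$. Then
\[
\kappa_p(k,m)\asymp\big(1+\log(k/m)\big)^{1-1/p}\qquad\text{for }1\le p\le2 .
\]
For $2<p\le\infty$, $\kappa_p(k,m)$ has order $k^{1/2-1/p}$, with constants depending only on
$p$.
\end{corollary}

\begin{proof}
For $p\le2$, H\"older's inequality gives
$\sum_h\|s_{J_h}\|_2\le\sum_h\|s_{J_h}\|_p\le(H+1)^{1-1/p}\|s\|_p$. Equality is attained by a
vector with $H+1$ equal nonzero entries. For $p>2$ we have
$\|s_{J_h}\|_2\le(2^{-h}k)^{1/2-1/p}\|s\|_p$, and a constant vector gives the lower bound.
Now apply \eqref{eq:exact}.
\end{proof}

\begin{example}
Let $s_j=j^{-\alpha}$, with $\alpha\ge0$ fixed and $k\to\infty$. By \eqref{eq:exact}, the
worst-case largest error has the following order:
\[
\begin{array}{c|c|c|c|c}
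\alpha<\frac12&\alpha=\frac12&\frac12<\alpha<1&\alpha=1&\alpha>1\\[2pt]\hline
\rule{0pt}{13pt}k^{1/2-\alpha}&\log k&(\log k)^{1-\alpha}&\log\log k&1
\end{array}
\]
The first upper bound comes from the restrictions on $|J_h|$. The others come from
$\Phi_1(s)\le\sum_{j\le L}s_j+(L\sum_{j>L}s_j^2)^{1/2}$ with $L=H+1$. For the lower bounds,
use one set in the first case, dyadic intervals in the second, and singletons in the rest.
\end{example}

\begin{remark}[Comparison with earlier bounds]
Sun \cite{Sun} proved that $\|\err_\pi(M,A)\|_2\le\sqrt k\,\|A-M\|_2$ for some $\pi$, when
$A,M\in\cM_k$ and $A$ is normal. So the largest error is at most
$\sqrt k\,\|A-M\|_2\le k\|A-M\|$. The refinements proved and surveyed in \cite{XZ} have the
same order for general $M$. Since $\sum_m\Phi_m(s)^2\le3k\|s\|_2^2$, Theorem~\ref{thm:upper}
contains Sun's inequality up to a constant, and it also controls each error separately.

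If a fixed list $s$ is padded with enough zeros, then $\Phi_1(s)=\|s\|_1$. So the trace norm
is, up to a constant, the smallest dimension-free bound for the largest error. For
self-adjoint $A$ and arbitrary $M$, logarithmic growth was discovered by Kahan \cite{Kah75}.
When both matrices are self-adjoint, \eqref{eq:MSZ} is stronger than Theorem~\ref{thm:upper}.
\end{remark}

\subsection{Mixed type bounds for Ritz values}\label{sec:mixed}

As in \cite{ZK,MSZ}, we intertwine the two Rayleigh quotients by $T=X^*Y$. Expanding
$P_\cX=I-P_{\cX^\perp}$ and $P_\cY=I-P_{\cY^\perp}$ gives
\begin{equation}\label{eq:inter}
\rho(X)T-T\rho(Y)=X^*R_Y-L_X^*Y.
\end{equation}

\begin{theorem}\label{thm:mixed}
In Setting~\ref{set:ritz}, let $\cX$ be $A$-invariant and $\Theta_1<\pi/2$. Then some matching
satisfies
\[
\err_\pi(\rho(Y),\rho(X))\le C\,\Phi\Big(\frac{s(P_\cX R_Y)}{\cos\Theta}\Big)
\le C\,\Phi\big(s(P_{\cX+\cY}R_Y)\tan\Theta\big).
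\]
\end{theorem}

\begin{proof}
The first inequality is Theorem~\ref{thm:upper} for the normal matrix $\rho(X)$, combined with
\eqref{eq:inter}. Since $P_\cX R_Y=P_\cX P_{\cY^\perp}P_{\cX+\cY}R_Y$, we have
$s(P_\cX R_Y)\prec_w s(P_{\cX+\cY}R_Y)\sin\Theta$. Lemma~\ref{lem:gauge} then gives the second.
\end{proof}

The next example shows that this bound has optimal order for every list of bounds on the
projected residual and all angles in $(0,\pi/4]$.

\begin{example}
Let $r\in(\R^k_{\ge0})\da$, let $\theta\in(0,\pi/4]^k$ be non-increasing, and let $m\in\I_k$.
Apply Theorem~\ref{thm:lower} with $s=r\sin\theta$ to obtain a normal $N$ and a nilpotent
$N+E$. After a unitary conjugation, $EE^*=\diag(s(E)^2)$. Put $D_c=\diag(\cos\theta)$,
$D_s=\diag(\sin\theta)$ and $R=D_s^{-1}ED_c$. The rows of $D_s^{-1}E$ are orthogonal and have
norms at most $r_j$, so $s(R)\le r$. Define $Z$ by $D_cZD_s-D_sND_c=R$, and set
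\[
A=\begin{pmatrix}N&0&0\\0&Z&Z^*\\0&Z^*&Z\end{pmatrix},\quad
X=\begin{pmatrix}I\\0\\0\end{pmatrix},\quad
Y=\begin{pmatrix}D_c\\D_s\\0\end{pmatrix},\quad
Y'=\begin{pmatrix}-D_s\\D_c\\0\end{pmatrix}.
\]
Then $A$ is normal, $\cX$ is invariant, $\Theta=\theta$, and $P_{\cX+\cY}R_Y=Y'R$. Hence
$s(P_{\cX+\cY}R_Y)\le r$. By \eqref{eq:inter},
$D_c\,\rho(Y)D_c^{-1}=N+D_sRD_c^{-1}=N+E$. Since $\tan\theta\le\sqrt2\sin\theta$, the $m$
largest errors of every matching add up to at least $c\sum_{i\le m}\Phi_i(r\tan\theta)$.
\end{example}

If neither subspace is invariant, both Rayleigh quotients may fail to be normal. The following
stability property of compressions covers this case.

\begin{proposition}\label{prop:compr}
In Setting~\ref{set:ritz}, for every $\Delta\in\cM_k$ there is a matching with
\[
\err_\pi(\rho(X)+\Delta,\rho(X))\le C\,\Psi\big(s(R_X)+s(\Delta)\big).
\]
\end{proposition}

\begin{proof}
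This is proved in Section~\ref{sec:match}.
\end{proof}

\begin{theorem}\label{thm:two}
In Setting~\ref{set:ritz}, let $\Theta_1<\pi/2$. Then some matching satisfies
\[
\err_\pi(\rho(Y),\rho(X))\le
C\,\Psi\Big(s(R_X)+\frac{s(P_\cY L_X)+s(P_\cX R_Y)}{\cos\Theta}\Big).
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:compr} to $\Delta=T\rho(Y)T^{-1}-\rho(X)$. By \eqref{eq:inter},
$\Delta=(L_X^*Y-X^*R_Y)T^{-1}$, so $s(\Delta)$ is submajorized by the fraction in the statement.
\end{proof}

\begin{remark}
For self-adjoint $A$ we have $L_X=R_X$, and the fraction is the bound of \cite{MSZ}. For normal
$A$ the term $s(R_X)$ cannot be omitted. Let $k\ge2$, let $A$ be the cyclic shift
$e_j\mapsto e_{j+1}$ of $\C^{k+2}$, and let $X=(e_1,\dots,e_k)$. Obtain $Y$ by replacing $e_1$
with $e_1\cos\theta+e_{k+1}\sin\theta$. As $\theta\to0$ the fraction is $O(\theta)$, but every
Ritz value moves by $(\sin\theta\cos\theta)^{1/k}$. We do not know whether $\Psi$ can be
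replaced by $\Phi$ in Theorem~\ref{thm:two}. The two have the same maximum on the unit ball of
$\ell^p$ for $1\le p\le2$.
\end{remark}

\subsection{Applications: a priori and a posteriori bounds}\label{sec:appl}

We make no claim of optimality for the three bounds in this subsection.

\begin{corollary}
In Setting~\ref{set:ritz}, let $\cX$ be $A$-invariant, and let the spectrum of $A$ lie in a
closed disc of radius $\omega$. Then some matching satisfies
\[
\err_\pi(\rho(Y),\rho(X))\le C\,\omega\,\Phi(\sin^2\Theta).
\]
In particular, every error is at most $C\omega\sum_j\sin^2\Theta_j$.
\end{corollary}

\begin{proof}
Shift $A$ so that $\|A\|\le\omega$, and choose the bases so that
$X^*Y=D_c=\diag(\cos\Theta)$. With $Z=P_{\cX^\perp}Y$,
\[
\rho(Y)-\rho(X)=(D_c-I)\rho(X)D_c+\rho(X)(D_c-I)+Z^*AZ.
\]
Hence $s(\rho(Y)-\rho(X))\prec_w3\omega\sin^2\Theta$, and Theorem~\ref{thm:upper} applies with
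$T=I$.
\end{proof}

Taking $T=Y$ in Theorem~\ref{thm:upper} gives a version for normal matrices of Kahan's residual
theorem \cite{Kah67}. It needs no angles and no gaps, and it does not depend on $d$.

\begin{corollary}
In Setting~\ref{set:ritz}, some matching satisfies $\err_\pi(\rho(Y),A)\le C\,\Phi(s(R_Y))$.
In particular, if $R_Y$ has rank at most one, as for a Krylov subspace, then every error is at
most $C\|R_Y\|$. \qed
\end{corollary}

A separation hypothesis makes the bound quadratic. The first part of the next proof adapts the
$\tan\Theta$ argument of Davis and Kahan \cite{DK}, with the residual projected as in
\cite{MSZ}.

\begin{theorem}
In Setting~\ref{set:ritz}, let $\cX\ne\C^d$ be $A$-invariant. Assume that the numerical ranges
of $\rho(Y)$ and $A|_{\cX^\perp}$ are at distance at least $\delta>0$. Then $\Theta_1<\pi/2$,
and some matching satisfies
\[
\err_\pi(\rho(Y),\rho(X))\le\frac C\delta\,\Phi\big(s(P_{\cX+\cY}R_Y)^2\big).
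\]
In particular, every error is at most $C\|P_{\cX+\cY}R_Y\|_2^2/\delta$.
\end{theorem}

\begin{proof}
Let $(y_j)$ be an orthonormal basis of $\cY$ with
$P_\cY P_{\cX^\perp}y_j=\sin^2\Theta_j\,y_j$. For $\Theta_j>0$ put
$x_j=P_{\cX^\perp}y_j/\sin\Theta_j$ and $z_j=x_j-\sin\Theta_j\,y_j$. The $x_j$ are orthonormal.
The $z_j$ are mutually orthogonal, lie in $(\cX+\cY)\ominus\cY$, and have norms $\cos\Theta_j$.
Since $\cX$ reduces $A$,
\[
|\langle Ay_j,z_j\rangle|=\sin\Theta_j\,|\langle Ax_j,x_j\rangle-\langle Ay_j,y_j\rangle|
\ge\delta\sin\Theta_j .
\]
Thus $z_j\ne0$ and $\Theta_j<\pi/2$. The numbers $\langle Ay_j,z_j\rangle/\cos\Theta_j$ are
diagonal entries of $P_{\cX+\cY}R_Y$ with respect to two orthonormal systems. Therefore
$\delta\tan\Theta\prec_w s(P_{\cX+\cY}R_Y)$. Now use Theorem~\ref{thm:mixed} and
Lemma~\ref{lem:gauge}.
\end{proof}

\section{Appendix}\label{sec:app}

The upper bounds are proved in three steps. We first show that the set swept out by the
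eigenvalues, as the perturbation is multiplied by complex scalars, is thin. We then follow the
eigenvalues along a random path of scalars, which gives a first matching. Finally we shorten
the long pairs by exchanges.

We need three published results. Throughout, $D(z,r)$ is a closed disc and $\sigma(\cdot)$ is
the spectrum.

\begin{theorem}[Tolsa; Nazarov, Treil and Volberg]\label{thm:tolsa}
Every compact connected set $\Gamma\subset\C$ carries a positive measure $\mu$ such that
$\mu(\Gamma)\ge c\diam\Gamma$, $\mu(D(z,r))\le r$ for all discs, and
\[
\mu\Big\{z:\ \sup_{r>0}\Big|\int_{|\xi-z|>r}\frac{d\nu(\xi)}{\xi-z}\Big|>\tau\Big\}
\le\frac{C\|\nu\|}\tau
\]
for every complex measure $\nu$ and every $\tau>0$.
\end{theorem}

Indeed, the analytic capacity of $\Gamma$ is at least $\diam\Gamma/4$. By
\cite[Theorem 1.1]{To1} and \cite[Chapter 4]{To2}, $\Gamma$ carries a measure of comparable
mass and linear growth whose Cauchy transform has norm at most one on $L^2(\mu)$. The weak type
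estimate is then given by \cite{NTV}. Anderson and Eiderman \cite{AE} used this theory earlier
to study level sets of Cauchy transforms of point masses.

\begin{theorem}[Jensen, Lelong; see \cite{LG}]\label{thm:lelong}
Let $f$ be holomorphic near the ball $\{t\in\C^2:|t|\le12\}$, with $f(0)\ne0$. Then
\[
\mean_{|t|=12}\log|f(t)|-\log|f(0)|
\]
is non-negative. It is at least $1/6$ if $f$ has a zero with $|t|\le3$.
\end{theorem}

Jensen's formula expresses this difference as $\int_0^{12}a(r)(\pi r^3)^{-1}dr$, where $a(r)$
is the area, with multiplicity, of the zero set in the ball of radius $r$. If there is a zero
with $|t|\le3$, Lelong's lower bound gives $a(r)\ge\pi(r-3)^2\ge\pi r^2/4$ for $r\ge6$. The
integral is then at least $(\log2)/4>1/6$.

\begin{theorem}[Batson, Spielman and Srivastava]\label{thm:bss}
For every subspace $\mathcal Z\subset\C^d$ there is a diagonal matrix $W\ge0$ of rank at most
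$8\dim\mathcal Z$ such that $\|z\|\le\|Wz\|\le3\|z\|$ for $z\in\mathcal Z$.
\end{theorem}

The result in \cite[Theorem 3.1]{BSS} is stated over $\R$. Apply it with parameter $4$ to the
real and imaginary parts of the coordinates on $\mathcal Z$. It gives weights $a_j,b_j\ge0$,
at most $8\dim\mathcal Z$ of them nonzero, with
$\|z\|^2\le\sum_j\big(a_j(\mathrm{Re}\,z_j)^2+b_j(\mathrm{Im}\,z_j)^2\big)\le9\|z\|^2$.
Averaging over $z$ and $iz$ gives the version above.

\subsection{The set swept out by the eigenvalues}

\begin{setting}\label{set:G}
Let $N=\diag(\la_1,\dots,\la_n)$, let $E_1,E_2\in\cM_n$, and let $s=s(E_1)+s(E_2)$. For
$t\in\C^2$ put $E(t)=t_1E_1+t_2E_2$, and consider the compact set
\[
G=\bigcup_{|t|\le3}\sigma(N+E(t)).
\]
\begin{enumerate}
\item A disc $D(z,r)$ with $r>0$ is \emph{heavy} if at least half of its area lies in $G$.
In that case $D(z,3r)$ is called a \emph{cell}.
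\item The \emph{population} $p(B)$ of a cell $B$ is the number of indices $j$ with
$\la_j\in B$.
\item A \emph{chain} is a finite sequence of cells in which consecutive cells intersect.
\item For $x\ne y$, $\ell(x,y)$ is the least length of a chain whose first cell contains $x$
and whose last cell contains $y$, or $\infty$ if there is none. We put $\ell(x,x)=0$.
\end{enumerate}
Concatenating chains shows that $\ell$ satisfies the triangle inequality.
\end{setting}

\begin{lemma}\label{lem:area}
Let $N_0$ be a normal matrix. Let $W(t)$ be a matrix function of the same size, holomorphic
near $\{|t|\le12\}$, with $W(0)=0$ and $\|W(t)\|_2\le w$ on that ball. For
$\xi\notin\sigma(N_0)$ put
\[
J_W(\xi)=\mean_{|t|=12}\log|\det(N_0+W(t)-\xi)|-\log|\det(N_0-\xi)|.
\]
Then $J_W\ge0$, and its integral over $\C$ with respect to area is at most $\pi w^2/2$.
\end{lemma}

\begin{proof}
Non-negativity follows from Theorem~\ref{thm:lelong}. For $|\la|<R$, the integral of
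$\log|\la-\xi|$ over $|\xi|<R$ equals $\pi|\la|^2/2$ plus a constant depending only on $R$.
So, for large $R$, the integral of $J_W$ over this disc is
\[
\frac\pi2\Big(\mean_{|t|=12}\sum_j|\la_j(N_0+W(t))|^2-\|N_0\|_2^2\Big).
\]
By Schur's inequality, the sum is at most $\|N_0\|_2^2+2\,\mathrm{Re}\tr(N_0^*W(t))+w^2$. The
mean of $W$ is $W(0)=0$. Let $R\to\infty$.
\end{proof}

For $N_0=N$ and $W=E$, Theorem~\ref{thm:lelong} gives $J_W\ge1/6$ on $G\setminus\sigma(N)$.
Thus the area of $G$ is at most $C\|s\|_2^2$, and
\begin{equation}\label{eq:onecell}
\diam B\lesssim\|s\|_2\qquad\text{for every cell }B.
\end{equation}

We next localize this estimate. Fix an integer $L\ge1$, and put $S=s_1+\dots+s_L$ and
$\eps=S/L$. Split each singular value decomposition after $L$ terms, as
$E_i=U_iV_i^*+F_i$ with $\|U_i\|_2^2=\|V_i\|_2^2=\sum_{j\le L}s_j(E_i)$. Then
$\|F_1\|+\|F_2\|\le\eps$. Let $u_j$ and $v_j$ be the rows of $U=(U_1,U_2)$ and $V=(V_1,V_2)$.
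The measure $\nu=\sum_j(\|u_j\|^2+\|v_j\|^2)\delta_{\la_j}$ has mass $2S$. Define
\[
Q(z)=\sup_{r>0}\frac{\nu(D(z,r))}r+
\sup_{r>0}\Big\|\sum_{|\la_j-z|>r}\frac{v_j^*u_j}{\la_j-z}\Big\|_2 .
\]

\begin{lemma}\label{lem:local}
There is an absolute constant $\eta>0$ with the following property. Let $D(z,r)$ be heavy, and
let $P$ be the spectral projection of $N$ for $D(z,3r)$. If $Q(z')\le\eta$ for some
$z'\in D(z,9r)$, then
\[
r\lesssim\eps+\|PF_1\|_2+\|PF_2\|_2 .
\]
\end{lemma}

\begin{proof}
The implicit constants in this proof do not depend on the small number $\eta$, which is fixed
at the end. We may assume that $\eps\le\eta r$, since otherwise $r\le\eps/\eta$. Put
$b=\|PF_1\|_2+\|PF_2\|_2$. For $\zeta\in D(z,2r)$, let $K=K(\zeta)$ be the diagonal matrix
with entries $(\la_j-\zeta)^{-1}$ if $|\la_j-z|>3r$, and $0$ otherwise. Then $\|K\|\le1/r$.

The hypothesis gives $\nu(D(z,\tau))\le4\eta\tau$ for $\tau\ge3r$. Summing over dyadic annuli,
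we get $\int_{|\xi-z|>3r}|\xi-z|^{-2}d\nu(\xi)\lesssim\eta/r$. Therefore
\begin{equation}\label{eq:UV}
\|PU\|_2^2+\|V^*P\|_2^2\lesssim\eta r,\qquad
\|KU\|_2^2+\|V^*K\|_2^2\lesssim\eta/r,\qquad \|V^*KU\|_2\lesssim\eta .
\end{equation}
For the last estimate, compare $V^*KU$ with the sum in $Q(z')$ truncated at radius $24r$.
Where $|\la_j-z'|>24r$, the two kernels differ by at most $Cr/|\la_j-z|^2$. The remaining
terms of $V^*KU$ have total norm at most $\nu(D(z',24r))/r\le24\eta$.

For $|t|\le12$ write $E=E(t)=U\Lambda V^*+F$, with $\Lambda=t_1I\oplus t_2I$ and
$F=t_1F_1+t_2F_2$. Since $\|KF\|\le12\eta$, the matrix $Z_0=F(I+KF)^{-1}$ exists and satisfies
$\|Z_0\|\lesssim\eta r$ and $\|PZ_0\|_2\lesssim b$. Put
\[
\widetilde U=(I+FK)^{-1}U=(I-Z_0K)U,\qquad \widetilde V^*=V^*(I+KF)^{-1}=V^*(I-KZ_0).
\]
By \eqref{eq:UV}, $\|V^*K\widetilde U\|\lesssim\eta$ and
$\|P\widetilde U\|_2\|\widetilde V^*P\|_2\lesssim\eta r$. So $I+\Lambda V^*K\widetilde U$ has
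an inverse of norm at most $2$, and
$I+KE=(I+KF)(I+K\widetilde U\Lambda V^*)$ is invertible. The matrix $Z=E(I+KE)^{-1}$ satisfies
\[
Z-Z_0=(I+FK)^{-1}(E-F)(I+KE)^{-1}
=\widetilde U(I+\Lambda V^*K\widetilde U)^{-1}\Lambda\widetilde V^* .
\]
Let $W_\zeta(t)$ and $N_0$ be the compressions of $Z$ and $N$ to the range of $P$. Then
$W_\zeta(t)$ is holomorphic in $(t,\zeta)$, $W_\zeta(0)=0$, and
$\|W_\zeta(t)\|_2\lesssim b+\eta r$.

Let $\xi\in G\cap D(z,r)$ with $\xi\notin\sigma(N)$. There are $|t|\le3$ and $x\ne0$ with
$(N+E-\xi)x=0$. Multiplying by $K(\xi)$ gives $(I+KE)x=Px$. Hence $Px\ne0$ and $Ex=ZPx$.
Multiplying the eigenvalue equation by $P$ now gives $(N_0+W_\xi(t)-\xi)Px=0$. Thus
\[
\frac16\le J_{W_\xi}(\xi)\le3\mean_{|\zeta-z|=2r}J_{W_\zeta}(\xi).
\]
The first inequality is Theorem~\ref{thm:lelong}. The second holds because
$\zeta\mapsto J_{W_\zeta}(\xi)$ is non-negative and subharmonic, and the Poisson kernel of
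$D(z,2r)$ at $\xi$ is at most $3$. Integrate over $G\cap D(z,r)$, whose area is at least
$\pi r^2/2$. Lemma~\ref{lem:area} yields $r\lesssim b+\eta r$. For small $\eta$ the last term
can be absorbed.
\end{proof}

\begin{proposition}\label{prop:chain}
For every chain $B_1,\dots,B_L$ there are disjoint sets $J_1,\dots,J_L\subset\I_n$ with
$|J_h|\le\sum_{i\ge h}p(B_i)$ such that
\[
\diam(B_1\cup\dots\cup B_L)\lesssim\sum_{j\le L}s_j+\sum_{h\le L}\|s_{J_h}\|_2 .
\]
\end{proposition}

\begin{proof}
Use the splitting above with this $L$. Let $\mu$ be the measure of Theorem~\ref{thm:tolsa} for
$\Gamma=\bigcup_hB_h$. We claim that $\mu\{Q>\eta\}\lesssim S$.

For the first term of $Q$, this follows from the Vitali covering lemma and the growth of $\mu$.
For the second, let $g$ be a matrix with independent standard complex Gaussian entries, and put
$\nu_g=\sum_j\tr(g^*v_j^*u_j)\delta_{\la_j}$. Then $\mathbb E\|\nu_g\|\le S$. If a truncated
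matrix sum at $z$ has Frobenius norm greater than $\eta/2$, then the corresponding truncated
transform of $\nu_g$ exceeds $\eta/2$ in modulus with probability at least $1/e$. Applying
Theorem~\ref{thm:tolsa} to $\nu_g$ and taking expectations proves the claim.

Choose pairwise disjoint cells $B_h$, $h\in I$, whose concentric triples cover $\Gamma$. Their
spectral projections $P_h$ are mutually orthogonal. Put $P_h=0$ for $h\notin I$.
Lemma~\ref{lem:local} bounds the radius, and hence the $\mu$-measure, of every triple that
meets $\{Q\le\eta\}$. Since $L\eps=S$,
\begin{equation}\label{eq:diam}
\diam\Gamma\lesssim\mu(\Gamma)\lesssim S+\max_{i=1,2}\sum_h\|P_hF_i\|_2 .
\end{equation}
Fix the maximizing $i$. Put $a_h=\|P_hF_i\|_2^2$ and $f=s(F_i)$, so that
$f_j\le\min\{s_j,\eps\}$. Let $k_h$ be the least integer $k_h\ge0$ with
$\sum_{j\le k_h}f_j^2\ge\sum_{h'\ge h}a_{h'}$; in particular $k_{L+1}=0$. Ky Fan's maximum
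principle gives $k_h\le\operatorname{rank}\sum_{h'\ge h}P_{h'}$. So the disjoint sets
$J_h=\{k_{h+1}+1,\dots,k_h\}$ have the required sizes. By minimality,
$\sum_{j\le k_{h+1}}f_j^2\le\eps^2+\sum_{h'>h}a_{h'}$. Subtracting, we get
$a_h\le\|s_{J_h}\|_2^2+\eps^2$. Insert this in \eqref{eq:diam}.
\end{proof}

\subsection{Construction of the matchings}\label{sec:match}

The next proof combines two classical devices: the mirror coupling of Brownian motions and
Muller's walk on spheres \cite{Mu}.

\begin{lemma}\label{lem:BM}
In Setting~\ref{set:G}, let $M(\tau)=M_0+\tau M_1\in\cM_q$ satisfy $\sigma(M(\tau))\subset G$
for $|\tau|\le2$. Then the eigenvalues of $M(0)$ and $M(1)$ can be paired so that, for every
$h\ge0$, at most $Cq2^{-h/4}$ pairs $(x,y)$ have $\ell(x,y)\ge h$.
\end{lemma}

\begin{proof}
Let $z$ be an interior point of $G$, and let $D(z,r)$ be the largest heavy disc centered at
$z$. Since $D(z,2r)$ is not heavy, some circle about $z$ of radius $r(z)\in(r,2r)$ has less
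than half of its length in $G$. As $G$ is closed, this is an open condition on the radius. So
we may take $r(z)$ rational and Borel in $z$. The disc $D(z,r(z))$ lies in a cell.

Outside a finite set of values of $\tau$, the $q$ eigenvalues of $M(\tau)$ are locally
holomorphic and can be continued along paths. A non-constant branch is an open map, also at a
branch point by its Puiseux expansion. For $|\tau|<2$ it therefore takes values in the interior
of $G$. Choose a non-exceptional $\tau_0$ with $|\tau_0|<1/4$ such that $\tau_1=1-\bar\tau_0$
is also non-exceptional. If $\tau_0$ is small enough, the eigenvalues at $0$ and $\tau_0$ can
be paired with $\ell\le1$, and so can those at $1$ and $\tau_1$.

Run a planar Brownian motion from $\tau_0$ until it leaves the half-disc
$\{|\tau-\frac12|<1,\ \mathrm{Re}\,\tau<\frac12\}$. Almost surely it avoids the exceptional
set. Let $Z_1,\dots,Z_q$ be the continuations of the eigenvalues along the path. Each
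non-constant $Z_j$ is a conformal martingale, hence a stopped and time-changed Brownian motion
\cite[Chapter V, \S2]{RY}. It stays in the interior of $G$.

Let $z_0$ be the initial value of $Z_j$. Given $z_i$, let $z_{i+1}$ be the point where $Z_j$
next meets the circle $|z-z_i|=r(z_i)$, if this happens before the path stops. An unstopped
Brownian motion meets that circle at a uniformly distributed point, whereas $Z_j$ can only meet
it in $G$. So each step is completed with conditional probability at most $1/2$. If $\ell_j$ is
the value of $\ell$ between the endpoints of $Z_j$, it follows that
$\mathbb P(\ell_j>h)\le2^{-h}$ for integers $h\ge0$. For a constant branch, $\ell_j=0$.

The mirror image of the path under $\tau\mapsto1-\bar\tau$ is a stopped Brownian motion from
$\tau_1$. It gives variables $\ell_j'$ with the same tail bound. Hence
$\mathbb E\sum_j(2^{\ell_j/2}+2^{\ell_j'/2})\lesssim q$. With probability at least $c$, the
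path stops on the line $\mathrm{Re}\,\tau=\frac12$, where it meets its mirror image. So there
is an outcome in which the paths meet and the sum is at most $Cq$. Join the branches at the
meeting point. This gives a pairing and a permutation $j\mapsto j'$ such that the $j$-th pair
has $\ell\le\ell_j+\ell'_{j'}+2$. Thus $\sum_{\text{pairs}}2^{\ell/4}\lesssim q$, and the lemma
follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compr}]
Diagonalize $A$, and use Setting~\ref{set:G} with $N=A$, $E_1=-R_XX^*$ and $E_2=X\Delta X^*$.
Then $s$ is $s(R_X)+s(\Delta)$ followed by zeros. Since
$(A+E_1+\tau E_2)X=X(\rho(X)+\tau\Delta)$, Lemma~\ref{lem:BM} applies to
$\rho(X)+\tau\Delta$ with $q=k$. For each $m\in\I_k$, fewer than $m$ pairs have
$\ell>C(1+\log_2(k/m))$. By Proposition~\ref{prop:chain} and item 4 of Lemma~\ref{lem:gauge},
all other pairs are at distance at most $C\Psi_m(s(R_X)+s(\Delta))$.
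\end{proof}

To pass from $\Psi$ to $\Phi$, we reroute long pairs through highly populated cells.

\begin{proposition}\label{prop:square}
Let $N\in\cM_n$ be normal and $E\in\cM_n$. Then some matching satisfies
$\err_\pi(N+E,N)\le C\,\Phi(s(E))$.
\end{proposition}

\begin{proof}
Diagonalize $N$, and use Setting~\ref{set:G} with $E_1=E$ and $E_2=0$. Start from the pairing
of Lemma~\ref{lem:BM} for $N+\tau E$. Write its pairs as $(x,\la)$, where $x$ is an eigenvalue
of $N+E$ and $\la$ is one of $N$. Let $a_h$ be the number of pairs with $\ell\ge h$, and put
\[
b_h=\sum_{i\ge h}a_i\le C_1n2^{-h/4}.
\]
We modify the pairing in steps. At all times each pair is \emph{active} or \emph{frozen}. An
active pair $(x,\la)$ carries an integer label that is at least $\ell(x,\la)$. Initially all
pairs are active, with labels equal to $\ell$.

We run through stages $h$, from the largest label down to $1$. In stage $h$ we treat the active
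pairs $(x,\la)$ of label $h$, one at a time. Take a shortest chain $B_1,\dots,B_L$ from $x$ to
$\la$. Then $L\le h$, and the chain is empty if $x=\la$.
\begin{enumerate}
\item If $p(B_i)\le b_{i-1}$ for all $i$, freeze $(x,\la)$.
\item Otherwise, let $j$ be the first index with $p(B_j)>b_{j-1}$. Choose an active pair
$(x',\la')$ with $\la'\in B_j$ and label at most $j-2$. Replace the two pairs by the frozen
pair $(x,\la')$ and the active pair $(x',\la)$, with label $h-1$.
\end{enumerate}
The new label is valid, because $\ell(x',\la)\le(j-2)+(L-j+1)\le h-1$.

We check that the choice in case 2 is possible. No step increases the number of active pairs
with label at least $i$, so that number is always at most $a_i$. Each step freezes one pair, so
stage $i$ freezes at most $a_i$ pairs. During stage $h\ge j$ there are therefore at most
$b_h\le b_j$ frozen pairs, and at most $a_{j-1}$ active pairs with label at least $j-1$.
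Together these use at most $b_{j-1}<p(B_j)$ eigenvalues of $N$, counted with multiplicity. So
the required pair exists.

After stage $1$, the active pairs have label $0$ and hence error $0$. Fix $m\in\I_n$, and let
$h_m$ be the least positive integer with $C_1n2^{-h_m/4}<m$. Then
$h_m\lesssim1+\log_2(n/m)$, and fewer than $m$ pairs are frozen in stages $h\ge h_m$. Any other
frozen pair with nonzero error is joined by a chain of fewer than $h_m$ cells. In this chain,
$p(B_i)\le b_{i-1}$ holds except possibly for the last cell. Apply \eqref{eq:onecell} to the
last cell and Proposition~\ref{prop:chain} to the others. The resulting sets satisfy
$|J_i|\lesssim n2^{-i/4}$. By Lemma~\ref{lem:gauge}, the error of the pair is at most
$C\Phi_m(s(E))$. The final pairing does not depend on $m$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume that $A$ is diagonal, and put $R=AT-TM$. Apply Theorem~\ref{thm:bss} to the sum of the
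ranges of $T$ and $R$, and delete the zero rows of $W$. We obtain $W\in\cM_{n,d}$ with
$k\le n\le16k$ and $WA=NW$, where $N$ is a principal submatrix of $A$. Moreover,
$s(WR)\le3s(R)$ and $s((WT)^\dagger)\le s(T^\dagger)$.

Let $E=-WR\,(WT)^\dagger$. Then $(N+E)WT=WTM$. So the eigenvalues of $M$ are among those of
$N+E$, with multiplicity. Also, $s(E)\prec_w3(s,0_{n-k})$ for $s=s(T^\dagger)s(R)$. Restrict
the matching of Proposition~\ref{prop:square} to the eigenvalues of $M$. For $m\in\I_k$, its
$m$-th largest error is at most $C\Phi_m((s,0_{n-k}))$, where $\Phi_m$ is computed in $\R^n$.
By item 4 of Lemma~\ref{lem:gauge} with $a=32$, this is at most $C\Phi_m(s)$.
\end{proof}

\subsection{The extremal matrices}\label{sec:extremal}

For a non-negative vector $s$ and $\tau>0$, let $\cN_s(\tau)$ be the number of entries greater
than $\tau$. For a matrix $E$, put $\cN_E=\cN_{s(E)}$. Let $\chi_M(z)=\det(z-M)$. A
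\emph{probe} for $M$ is a pair of vectors $(u,v)$ with
\[
v^*(z-M)^{-1}u=1/\chi_M(z).
\]
Its \emph{cost} is $\|u\|\|v\|$. If $f$ is holomorphic near $\sigma(M)$, then so is
$(f(z)-f(M))(z-M)^{-1}$. Hence, for any vectors $u$ and $v$,
\begin{equation}\label{eq:pp}
v^*(z-M)^{-1}f(M)u=\text{the sum of the principal parts of }f(z)\,v^*(z-M)^{-1}u
\text{ on }\sigma(M).
\end{equation}

The building block uses Berg's technique of gradual exchange \cite{Berg}, with step sizes
adapted to the prescribed singular values.

\begin{lemma}\label{lem:block}
Let $\gamma\in(\R^r_{>0})\da$ with $\|\gamma\|_2=1$. Let $P$ be a monic polynomial of degree
$g$ that is divisible by $z^{80r}$ and has its zeros in $D(0,1/2)$. Then there are contractions
$B,N\in\cM_g$ such that:
\begin{enumerate}
\item $\chi_B=P$, and $B$ has a probe of cost at most $e^g$;
\item $N$ is normal and has at least $g-80r$ eigenvalues of modulus one;
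\item $\cN_{B-N}(3\tau)\le80\,\cN_\gamma(\tau)$ for all $\tau>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $j\ge0$ with $2^j\le r$, take $\lfloor5\cdot2^j\gamma_{2^j}\rfloor$ copies of
$\gamma_{2^j}$. Since $\sum_j2^j\gamma_{2^j}^2\ge1$ and $\gamma_{2^j}\le2^{-j/2}$, these
numbers add up to more than $1$. Order them, and keep the shortest initial list
$\eps_1\ge\dots\ge\eps_l$ with sum at least $1$. Put
\[
q_i=\lceil1/\eps_i\rceil,\qquad \rho_0=0,\qquad
\rho_i=\min\{1,\eps_1+\dots+\eps_i\}\ge i/l .
\]
As $2(q_i+1)\le8/\eps_i$, we have
\begin{equation}\label{eq:count}
\sum_{i:\,\eps_i>\tau}2(q_i+1)\le\sum_{j:\,\gamma_{2^j}>\tau}40\cdot2^j\le80\,\cN_\gamma(\tau).
\end{equation}
In particular, $q=\sum_i2(q_i+1)\le80r$. Write $P=z^qp$ with $p=\prod_j(z-\zeta_j)$, and put
$p^\#=\prod_j(1-\bar\zeta_jz)$.

There is a unitary matrix $\left(\begin{smallmatrix}B_0&b\\ f^*&\delta\end{smallmatrix}\right)$
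on $\cH\oplus\C$, where $\dim\cH=\deg p$, such that $\chi_{B_0}=p$ and
$\delta+f^*(z-B_0)^{-1}b=p^\#/p$. For one zero $\zeta$, take $B_0=\zeta$,
$b=f=(1-|\zeta|^2)^{1/2}$ and $\delta=-\bar\zeta$. In general, multiply these $2\times2$
unitaries, the $j$-th one acting on the $j$-th coordinate of $\cH$ and on $\C$. Then $B_0$ is
triangular with diagonal $(\zeta_j)$, and the transfer functions multiply.

Adjoin to $\cH$ orthonormal vectors $x_{i,j},y_{i,j}$, for $i\in\I_l$ and $0\le j\le q_i$. Let
$B$ map $\cH\oplus\C x_{l,q_l}$ onto $\cH\oplus\C y_{l,0}$ by the unitary above. Put
$By_{1,q_1}=0$ and
\begin{align*}
Bx_{i,j}&=\rho_ix_{i,j+1},& By_{i,j}&=\rho_iy_{i,j+1}&&(0\le j<q_i),\\
Bx_{i,q_i}&=\rho_ix_{i+1,0},& By_{i+1,q_{i+1}}&=\rho_iy_{i,0}&&(1\le i<l).
\end{align*}
Thus $B$ is a block triangular contraction: a weighted shift through the $x$'s leads into
$B_0$, and a weighted shift through the $y$'s leads out. So $\chi_B=P$ and
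\[
y_{1,q_1}^*(z-B)^{-1}x_{1,0}=\omega\,p^\#(z)/P(z),
\]
where $\omega$ is the product of the weights. Since the $q_i$ are non-decreasing, Chebyshev's
sum inequality gives
\[
\log(1/\omega)\le\sum_i2(q_i+1)\log(l/i)\le\frac ql\sum_i\log(l/i)\le q .
\]
Also, $\|p^\#(B)^{-1}\|\le2^{\deg p}$. By \eqref{eq:pp}, the pair
$(\omega^{-1}p^\#(B)^{-1}x_{1,0},\,y_{1,q_1})$ is a probe of cost at most $e^g$. This proves
item 1.

With $\varphi=\pi j/(2q_i)$, put
\[
x'_{i,j}=x_{i,j}\cos\varphi+y_{i,j}\sin\varphi,\qquad
y'_{i,j}=-x_{i,j}\sin\varphi+y_{i,j}\cos\varphi .
\]
Let $N$ agree with $B$ on $\cH$ and on all $x_{i,q_i},y_{i,q_i}$. For $j<q_i$ set
$Nx'_{i,j}=\rho_{i-1}x'_{i,j+1}$ and $Ny'_{i,j}=\rho_iy'_{i,j+1}$. Then $N$ is the orthogonal
sum of the following operators:
\begin{itemize}
\item zero, on the span of the $x'_{1,j}$;
\item $\rho_i$ times a signed cyclic shift, on the span of the $y'_{i,j}$ and $x'_{i+1,j}$,
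for each $1\le i<l$;
\item a unitary, on the span of $\cH$ and the $y'_{l,j}$.
\end{itemize}
This proves item 2. Finally, $B-N$ vanishes on $\cH$ and is an orthogonal sum of blocks of
sizes $2(q_i+1)$. The $i$-th block maps the plane spanned by $x_{i,j},y_{i,j}$ into the next
such plane, with norm at most $\pi/(2q_i)+\rho_i-\rho_{i-1}\le3\eps_i$. Item 3 follows from
\eqref{eq:count}.
\end{proof}

Call a nilpotent matrix $M\in\cM_n$ \emph{tame} if $\|M\|_1\le2n$ and $M$ has a probe of cost
at most $e^{4n}$. Put $\alpha=e^{-22}$. The next lemma moves the spectrum of a translated tame
matrix back to the origin, using one more block and an exponentially small coupling.

\begin{lemma}\label{lem:glue}
Let $M'\in\cM_{n'}$ be tame, let $\beta>0$, and let $\gamma$ be as in Lemma~\ref{lem:block}.
Let $n\ge\max\{320r,\,4n'\beta,\,4n'/\beta\}$ be an integer. Then there is a tame $M\in\cM_n$
of the form
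\[
M=\big(B\oplus(\alpha I+\beta M')\big)+F,\qquad \operatorname{rank}F\le2,\quad
\|F\|_1\le2e^{-n},
\]
where $B$ is one of the matrices given by Lemma~\ref{lem:block} for $\gamma$.
\end{lemma}

\begin{proof}
Put $j=n-80r$. Then $j\ge3n/4$ and $n'\le n/4$. Polynomial division gives
\[
z^j=p(z)(z-\alpha)^{n'}+f_0(z),\qquad
f_0(z)=\sum_{i<n'}\binom ji\alpha^{j-i}(z-\alpha)^i .
\]
On the unit disc, $|f_0|\le(4\sqrt\alpha)^n<2^{-n}$. By Rouch\'e's theorem, the zeros of $p$
lie in $D(0,1/2)$. Let $B$ be given by Lemma~\ref{lem:block} for $P=z^{80r}p$. With
$\chi=P\cdot(z-\alpha)^{n'}$ and $f=z^{80r}f_0$, we have $\chi+f=z^n$ and $\deg f<n$.

The matrix $B$ has a probe $(u_1,v_1)$ of cost at most $e^n$. The matrix $\alpha I+\beta M'$
has a probe $(u_2,v_2)$ of cost at most $\beta^{1-n'}e^{4n'}\le e^{n'/\beta+4n'}\le e^{2n}$.
Put
\[
M_0=\big(B\oplus(\alpha I+\beta M')\big)+\delta\,u_1v_2^*,\qquad
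\delta=\frac{e^{-n}}{\|u_1\|\|v_2\|}.
\]
This matrix is block triangular, with characteristic polynomial $\chi$. The pair
$(u,v)=(u_2/\delta,v_1)$ is a probe for it, of cost at most $e^{4n}$. Also,
$\|M_0\|_1\le n+2\beta n'+e^{-n}\le\frac32n+e^{-n}$.

Define $M=M_0-f(M_0)uv^*$. By \eqref{eq:pp}, $v^*(z-M_0)^{-1}f(M_0)u=f/\chi$. The formulas for
the determinant and the inverse of a rank one update give
\[
\chi_M=\chi\,(1+f/\chi)=z^n,\qquad v^*(z-M)^{-1}u=\frac{1/\chi}{1+f/\chi}=z^{-n}.
\]
So $M$ is nilpotent and $(u,v)$ is a probe for $M$.

It remains to bound the update. For $|z|=1$ we have $|\chi(z)|\ge2^{-n}$. The product of the
$n-1$ largest singular values of $z-M_0$ is at most $\exp\|z-M_0\|_1\le e^{3n}$. Hence
$\|(z-M_0)^{-1}\|\le(2e^3)^n$. Cauchy's formula gives
$\|f(M_0)uv^*\|_1\le(8e^7\sqrt\alpha)^n\le e^{-n}$. This proves the bound on $F$, and also
$\|M\|_1\le2n$.
\end{proof}

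\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $M$ will be nilpotent, the errors of every matching are the moduli of the eigenvalues of
$A$. By item 3 of Lemma~\ref{lem:gauge}, it is enough to make the mean of the $m$ largest
moduli at least $c\,\Phi_m(s)$.

First let $A$ be $s_1$ times the cyclic shift, and obtain $M$ by deleting one nonzero entry.
Then $s(A-M)\le s$ and every modulus equals $s_1$. So we may assume that $s_1\le c_0\Phi_m(s)$,
where $c_0$ is a small absolute constant, and that $s\ne0$.

Put $s'_j=s_{82j}/4$ for $j\in\I_k$. Splitting $s$ into residue classes modulo $82$ gives
$\Phi_m(s)\le82s_1+328\,\Phi_m(s')$. Let $J_0,\dots,J_H$ attain $\Phi_m(s')$, and put
$k_h=\lfloor2^{-h}k\rfloor\ge m$.

\smallskip\noindent\emph{Selection of the blocks.}
Discard the indices $h$ with $k_h<320$. There are at most nine of them, and together they
contribute at most $Cs_1$. In each remaining $J_h$, keep the $\lfloor k_h/320\rfloor$ largest
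nonzero entries of $s'$, or all nonzero entries if there are fewer. Let $W_h$ be their
$\ell^2$ norm, so that $W_h\ge\|s'_{J_h}\|_2/\sqrt{640}$. Then keep only the residue class of
$h$ modulo $4$ on which $\sum W_h$ is largest.

Call $h$ \emph{dominant} if $W_{h'}\le2^{|h-h'|/2}W_h$ for all $h'$ in this class. For any $h$
in the class, an index $h^*$ that maximizes $2^{-|h-h'|/2}W_{h'}$ over $h'$ is dominant, and
$W_h\le2^{-|h-h^*|/2}W_{h^*}$. Summing a geometric series shows that the dominant indices carry
at least half of $\sum W_h$.

List the dominant indices as $h_1<\dots<h_t$, and put $w_i=W_{h_i}$. If $c_0$ is small enough,
then
\begin{equation}\label{eq:sumw}
w_1+\dots+w_t\ge c\,\Phi_m(s),
\end{equation}
and all $w_i$ are positive. Write the entries kept in $J_{h_i}$ as $w_i\gamma^{(i)}$, where
$\gamma^{(i)}$ is a non-increasing unit vector with $r_i$ entries. Put $n_1=k$ and
$n_i=k_{h_i}$ for $i>1$. Then $n_i\ge320r_i$ and $n_t\ge m$. For $i<t$, with
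$g=h_{i+1}-h_i\ge4$,
\[
n_i/n_{i+1}\ge2^g\ge4\cdot2^{g/2}\ge4\max\{w_{i+1}/w_i,\ w_i/w_{i+1}\}.
\]

\smallskip\noindent\emph{Assembly.}
Put $z_i=\alpha(w_1+\dots+w_{i-1})$. Let $B_t,N_t$ be given by Lemma~\ref{lem:block} for
$\gamma^{(t)}$ and $P=z^{n_t}$. At least $3n_t/4$ eigenvalues $\la$ of $N_t$ have modulus one.
For these, $|z_t+w_t\la|+|z_t-w_t\la|\ge z_t+w_t$. Changing the signs of $B_t$ and $N_t$ if
necessary, we may therefore assume that
\begin{equation}\label{eq:last}
\frac1{n_t}\sum_j|\la_j(z_tI+w_tN_t)|\ge\frac38\,(z_t+w_t)\ge\frac{3\alpha}8\sum_{i\le t}w_i .
\end{equation}
The matrix $M_t=B_t$ is tame. For $i=t-1,\dots,1$, apply Lemma~\ref{lem:glue} with
$M'=M_{i+1}$, $\beta=w_{i+1}/w_i$, $\gamma=\gamma^{(i)}$ and $n=n_i$. This gives a tame $M_i$,
matrices $B_i$ and $F_i$, and the normal matrix $N_i$ that accompanies $B_i$. Set
\[
M=w_1M_1,\qquad A=\bigoplus_{i=1}^t\,(z_iI+w_iN_i).
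\]
Then $M\in\cM_k$ is nilpotent and $A\in\cM_k$ is normal. Since $n_t\ge m$, \eqref{eq:sumw} and
\eqref{eq:last} show that the $m$ largest moduli of eigenvalues of $A$ have mean at least
$c\,\Phi_m(s)$.

\smallskip\noindent\emph{Singular values.}
Extending each $F_i$ by zero, we have
\[
M-A=\bigoplus_{i\le t}w_i(B_i-N_i)+\sum_{i<t}w_iF_i .
\]
Fix $\tau>0$. The vectors $w_i\gamma^{(i)}$ are disjoint parts of $s'$. By
Lemma~\ref{lem:block}, the direct sum has at most $80\,\cN_{s'}(\tau)$ singular values greater
than $3\tau$. In the last sum, the terms with $w_i\gamma_1^{(i)}>\tau$ have total rank at most
$2\,\cN_{s'}(\tau)$. The other terms have $w_i\le\tau\sqrt{r_i}$. Their total norm is at most
$\tau\sum_i2\sqrt{n_i}\,e^{-n_i}\le\tau$, because the $n_i$ are distinct integers, all at
least $320$. Therefore
\[
\cN_{M-A}(4\tau)\le82\,\cN_{s'}(\tau)=82\,\lfloor\cN_s(4\tau)/82\rfloor\le\cN_s(4\tau).
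\]
As $\tau$ is arbitrary, $s(A-M)\le s$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AE} J.~M. Anderson and V.~Ya. Eiderman, Cauchy transforms of point masses: the
logarithmic derivative of polynomials, Ann. of Math. 163 (2006), 1057--1076.

\bibitem{BSS} J.~Batson, D.~A. Spielman and N.~Srivastava, Twice-Ramanujan sparsifiers,
SIAM J. Comput. 41 (2012), 1704--1721.

\bibitem{Berg} I.~D. Berg, On approximation of normal operators by weighted shifts,
Michigan Math. J. 21 (1975), 377--383.

\bibitem{Bh} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BDM} R.~Bhatia, C.~Davis and A.~McIntosh, Perturbation of spectral subspaces and
solution of linear operator equations, Linear Algebra Appl. 52/53 (1983), 45--67.

\bibitem{DK} C.~Davis and W.~M. Kahan, The rotation of eigenvectors by a perturbation. III,
SIAM J. Numer. Anal. 7 (1970), 1--46.

\bibitem{HW} A.~J. Hoffman and H.~W. Wielandt, The variation of the spectrum of a normal
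matrix, Duke Math. J. 20 (1953), 37--39.

\bibitem{Kah67} W.~Kahan, \emph{Inclusion theorems for clusters of eigenvalues of Hermitian
matrices}, Technical report, University of Toronto, 1967.

\bibitem{Kah75} W.~Kahan, Spectra of nearly Hermitian matrices, Proc. Amer. Math. Soc. 48
(1975), 11--17.

\bibitem{KA} A.~V. Knyazev and M.~E. Argentati, Rayleigh--Ritz majorization error bounds with
applications to FEM, arXiv:math/0701784.

\bibitem{ZK} A.~Knyazev and P.~Zhu, Rayleigh--Ritz majorization error bounds of the mixed
type, arXiv:1601.06146.

\bibitem{LG} P.~Lelong and L.~Gruman, \emph{Entire Functions of Several Complex Variables},
Springer, 1986.

\bibitem{MSZ} P.~Massey, D.~Stojanoff and S.~Z\'arate, Majorization bounds for Ritz values of
self-adjoint matrices, arXiv:1905.06998.

\bibitem{MS} S.~J. Montgomery-Smith, The distribution of Rademacher sums, Proc. Amer. Math.
Soc. 109 (1990), 517--522.

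\bibitem{Mu} M.~E. Muller, Some continuous Monte Carlo methods for the Dirichlet problem,
Ann. Math. Statist. 27 (1956), 569--589.

\bibitem{NTV} F.~Nazarov, S.~Treil and A.~Volberg, Weak type estimates and Cotlar inequalities
for Calder\'on--Zygmund operators on nonhomogeneous spaces, Internat. Math. Res. Notices
(1998), no.~9, 463--487; see also Theorem~3 of arXiv:math/9711210.

\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed.,
Springer, 1999.

\bibitem{Sun} J.-G. Sun, On the variation of the spectrum of a normal matrix, Linear Algebra
Appl. 246 (1996), 215--223.

\bibitem{Tang} Q.~Tang, A truncated singular-value bound for spectral variation of normal
matrices, arXiv:2609.09177.

\bibitem{To1} X.~Tolsa, Painlev\'e's problem and the semiadditivity of analytic capacity,
Acta Math. 190 (2003), 105--149.

\bibitem{To2} X.~Tolsa, \emph{Analytic Capacity, the Cauchy Transform, and Non-homogeneous
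Calder\'on--Zygmund Theory}, Birkh\"auser, 2014.

\bibitem{XZ} X.~Xu and C.-S. Zhang, New perturbation bounds for the spectrum of a normal
matrix, arXiv:1612.05759.

\end{thebibliography}
\end{document}
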